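# Approximate maximum principle for nonsmooth problems with exact endpoint constraints and connected control sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euler approximations, with step $h_N\to0$, of nonconvex optimal control problems with compact control sets. Earlier versions of the Approximate Maximum Principle require endpoint equalities to be relaxed by much more than $h_N$. We prove that no relaxation is needed when the control sets are connected. The endpoint functions need only be locally Lipschitz, and the dynamics continuous and Lipschitz in the state, with generalized Jacobians taken within $O(h_N)$ of the optimal trajectory. The approximate maximum condition holds at all but boundedly many mesh points, and at all of them if the optimal controls are proper. If the dynamics is $C^1$ in state and control, and the control set is constant and connected by $C^1$ curves, the principle extends to arbitrary lower semicontinuous objectives and closed targets, with no qualification condition. For a constant control set and one equality constraint with tolerance $\delta_N$, the principle holds for all Lipschitzian data if and only if the set is connected or $\delta_N/h_N\to\infty$.

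**Mathematics Subject Classification.** 49K15, 49M25, 49J52, 93C55.

**Keywords and phrases.** Discrete approximations, maximum principles, exact endpoint constraints, nonsmooth dynamics, connected control sets.

## 1. Introduction

The *Pontryagin Maximum Principle* (PMP) [10] applies, without any convexity assumption, to the problem

$$
(P)\quad\begin{cases}
\text{minimize } \varphi_0(x(t_1))\ \text{ subject to}\\
\dot x(t)=f(x(t),u(t),t),\quad u(t)\in U(t)\ \text{ a.e. } t\in T:=[t_0,t_1],\\
x(t_0)=x_0\in\mathbb R^n,\\
\varphi_i(x(t_1))\le0,\quad i=1,\dots,l,\\
\varphi_i(x(t_1))=0,\quad i=l+1,\dots,l+q.
\end{cases}
$$

It says that an optimal control maximizes $H(x,p,u,t):=\langle p,f(x,u,t)\rangle$ in $u$ along a suitable adjoint arc. Our subject is the sequence of Euler approximations

$$
(P_N)\quad\begin{cases}
\text{minimize } \varphi_0(x_N(t_1))\ \text{ subject to}\\
x_N(t+h_N)=x_N(t)+h_Nf(x_N(t),u_N(t),t),\quad x_N(t_0)=x_0,\\
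u_N(t)\in U(t),\quad t\in T_N:=\{t_0,t_0+h_N,\dots,t_1-h_N\},\\
\varphi_i(x_N(t_1))\le\gamma_{iN},\quad i=1,\dots,l,\\
|\varphi_i(x_N(t_1))|\le\delta_{iN},\quad i=l+1,\dots,l+q,
\end{cases}
$$

where $h_N:=(t_1-t_0)/N$, $\gamma_{iN}\to0$, and $\delta_{iN}\ge0$.

If the velocity sets are nonconvex, optimal pairs $(\bar x_N,\bar u_N)$ of $(P_N)$ need not maximize $H$. The *Approximate Maximum Principle* (AMP) asks instead that, for each $\varepsilon>0$ and all large $N$,

$$
H(\bar x_N(t),p_N(t+h_N),\bar u_N(t),t)\ge\max_{u\in U(t)}H(\bar x_N(t),p_N(t+h_N),u,t)-\varepsilon. \tag{1.1}
$$

For smooth dynamics, $p_N$ solves the adjoint system

$$
p_N(t)=p_N(t+h_N)+h_N\nabla_xf(\bar x_N(t),\bar u_N(t),t)^*p_N(t+h_N) \tag{1.2}
$$

with a transversality condition at $t_1$.

Gabasov and Kirillova [4] proved such a result for smooth free-endpoint problems. Mordukhovich [6], [7, Sect. 6.4] treated smooth constrained problems. He assumed a regularity property of the optimal controls called *properness*, together with the *consistency condition*

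$$
\delta_{iN}/h_N\to\infty,\qquad i=l+1,\dots,l+q. \tag{1.3}
$$

Mordukhovich and Shvartsman [8] showed that these assumptions cannot simply be omitted. They also showed that the AMP fails for nonsmooth convex costs if subgradients are evaluated at $\bar x_N(t_1)$.

The closest earlier result is their later theorem [9, Th. 3.1], where subgradients are evaluated at a limiting endpoint. It covers costs and inequality constraints of the form "smooth plus convex". It requires smooth dynamics, smooth equality constraints with a fixed tolerance $\delta>0$, and proper controls. Its validity under (1.3) is posed as a question in [9, Rem. 3.2], and [9, Ex. 5.1] shows that it fails for $\delta=0$. Thus none of these results applies when the equalities of $(P)$ are kept as they are.

The control set in that counterexample has three points. The purpose of this paper is to show that disconnectedness of the control set is the only obstruction. Under the standing assumptions of Section 3 we obtain the following results.

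- For *connected* control sets, the AMP holds with arbitrary tolerances, including $\delta_{iN}=0$. The endpoint functions, and the dynamics as a function of the state, may be merely Lipschitzian. The same conclusion holds for arbitrary control sets under (1.3), which contains [9, Th. 3.1] and answers the question above.
- For dynamics of class $C^1$ in $(x,u)$ and a constant control set connected by $C^1$ curves, the AMP holds for *arbitrary lower semicontinuous objectives and closed targets*.
- For every constant disconnected control set and every tolerance sequence violating (1.3), the AMP fails for some problem with one linear equality constraint.

In the positive results, (1.1) holds at every mesh point when the controls are proper. Otherwise it may fail at a number of points that is bounded independently of $N$.

Several ideas in the proofs come from earlier work. Repeating a needle variation at nearby mesh points is Mordukhovich's device [6]. Our penalization combines his method of metric approximations [7] with a perturbation of Ekeland's type [3]. Mollification followed by a fixed point argument is in the spirit of Warga [13]. Our use of connectedness is a nonlinear counterpart of the argument of Banakh, Jabłońska and Jabłoński [1], who chain translates of continua to prove that their sums have interior points. Related work of Bourdin and Trélat [2] shows that regular reachability persists under sampling of controls with values in a convex set.

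Section 2 collects the tools, and Section 3 states and discusses the theorems. Section 4 proves them through a series of lemmas. Section 5 contains the counterexamples.

## 2. Preliminaries

All norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $A^*$ is the transpose of $A$. We write $\partial\varphi(x)$ for the limiting (Mordukhovich) subdifferential and $\mathcal N(x;\Omega)$ for the limiting normal cone. For the following calculus facts see [7, 11].

**Subdifferential calculus.** Let $\varphi,\psi$ be locally Lipschitz. The mapping $\partial\varphi$ has closed graph, is bounded by the local Lipschitz constant, and contains the gradient wherever it exists. It reduces to the gradient at points of strict differentiability, and to the usual subdifferential for convex functions. For $a\ge0$ and a $C^1$ mapping $X$,

$$
\partial(a\varphi+\psi)(x)\subset a\,\partial\varphi(x)+\partial\psi(x),\qquad
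\partial(\varphi\circ X)(s)\subset\nabla X(s)^*\partial\varphi(X(s)).
$$

If $s$ minimizes $\varphi$ over a closed convex set $\Pi$, then $0\in\partial\varphi(s)+\mathcal N(s;\Pi)$. If $b$ is a nearest point to $y$ in a closed set $\Omega$, then $y-b\in\mathcal N(b;\Omega)$.

For a locally Lipschitz mapping $\Phi$ with $\Phi(y)\ne b$ it follows that

$$
\partial\|\Phi(\cdot)-b\|(y)=\partial\langle\nu,\Phi\rangle(y),\qquad \nu:=\frac{\Phi(y)-b}{\|\Phi(y)-b\|}, \tag{2.1}
$$

because the difference of the two functions has strict derivative zero at $y$.

**Enlarged Jacobians.** For a Lipschitz mapping $F$ and $r>0$, put

$$
D_rF(x):=\overline{\operatorname{co}}\,\{\nabla F(y)\mid y\in\mathbb B(x,r),\ F\text{ is differentiable at }y\};
$$

cf. Goldstein [5]. These sets decrease to Clarke's generalized Jacobian as $r\downarrow0$. Let $\hat F$ be the convolution of $F$ with a smooth probability density supported in $\mathbb B(0,\eta)$. Then $\nabla\hat F$ is an average of Jacobians of $F$, and

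$$
\|\hat F-F\|\le\eta\operatorname{Lip}F,\qquad \nabla\hat F(y)\in D_rF(x)\ \text{ if }\ \|y-x\|+\eta\le r. \tag{2.2}
$$

**Passage to the limit.** Let $\nu_k\to\nu$, $x_k\to x$ and $r_k\to0$. By the sum rule and the closed graph property, cluster points of $\xi_k\in\partial\langle\nu_k,\Phi\rangle(x_k)$ belong to $\partial\langle\nu,\Phi\rangle(x)$. Consequently, cluster points of $\xi_k\in D_{r_k}\langle\nu_k,\Phi\rangle(x_k)$ belong to $\operatorname{co}\partial\langle\nu,\Phi\rangle(x)$.

**Discrete Gronwall inequality.** Let nonnegative mesh functions satisfy $e(t)\le b(t)+Lh_N\sum_{t'<t}e(t')$, and put $\Lambda:=\exp(L(t_1-t_0))$. Then $e(t)\le\Lambda\max b$ and

$$
e(t)\le b(t)+L\Lambda h_N\sum_{t'<t}b(t'). \tag{2.3}
$$

**Topological facts.** For every $\eta>0$, any two points of a connected metric space are joined by an *$\eta$-chain*, that is, a finite sequence with consecutive distances at most $\eta$. By Brouwer's theorem, a continuous mapping of a closed Euclidean ball into itself has a fixed point.

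## 3. The main results and discussions

The index $N$ runs through an infinite set of natural numbers, and $(\bar x_N,\bar u_N)$ are the optimal pairs under study. Discrete state and adjoint arcs are extended to $T$ by linear interpolation. Our standing assumptions are as follows.

**(H1)** The sets $U(t)$ are nonempty compact subsets of a metric space $(\mathcal U,d)$ and are Hausdorff continuous in $t$.

**(H2)** There are $\rho,L>0$ and a compact set $\mathcal T\subset\mathbb R^n\times T$ containing $\mathbb B(\bar x_N(t),\rho)\times\{t\}$ for all $t\in T$ and large $N$. The mapping $f$ is continuous on $\{(x,u,t)\mid(x,t)\in\mathcal T,\ u\in U(t)\}$ and is $L$-Lipschitz in $x$ on each of these balls.

**(H3)** $\bar x_N(t_1)\to\bar x$, and all $\varphi_i$ are Lipschitz around $\bar x$.

We call $f$ *smooth in $x$* if $\nabla_xf$ exists and is continuous on the set in (H2). An *$r$-adjoint arc* is a solution of

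$$
p(t)=p(t+h_N)+h_NA(t)^*p(t+h_N),\quad A(t)\in D_r\big[f(\cdot,\bar u_N(t),t)\big](\bar x_N(t)),\quad t\in T_N. \tag{3.1}
$$

The sequence $\{\bar u_N\}$ is *weakly proper* if, for every $\eta>0$,

$$
\min_{t\in T_N}\#\{t'\in T_N\mid |t'-t|+d(\bar u_N(t'),\bar u_N(t))<\eta\}\to\infty. \tag{3.2}
$$

Properness in the sense of [6, 9] implies (3.2). Indeed, for each convergent sequence $\tau_N\in T_N$ and each natural $s$, properness gives $d(\bar u_N(\tau_N),\bar u_N(\tau_N\pm sh_N))\to0$ with one of the two signs. Hence the count in (3.2) cannot stay bounded along such a sequence.

**Theorem 3.1** (AMP for Lipschitzian problems with exact or relaxed constraints). *Let $(\bar x_N,\bar u_N)$ be optimal for $(P_N)$, and let* (H1)–(H3) *hold. Assume one of the following:*

(a) *every set $U(t)$ is connected, the tolerances $\delta_{iN}\ge0$ being arbitrary;*

(b) *the tolerances satisfy* (1.3).

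*Then for every $\varepsilon>0$ there is a constant $K$ such that, for all large $N$, there exist multipliers $\lambda_{iN}$ and a $Kh_N$-adjoint arc $p_N$ satisfying:*

- *the sign and nontriviality conditions*
$$\lambda_{iN}\ge0\ \ (i=0,\dots,l),\qquad\sum_{i=0}^{l+q}\lambda_{iN}^2=1; \tag{3.3}$$
- *the complementary slackness conditions*
$$\lambda_{iN}\varphi_i(\bar x)=0\quad(i=1,\dots,l); \tag{3.4}$$
- *the transversality condition*
$$-p_N(t_1)\in\sum_{i=0}^l\lambda_{iN}\partial\varphi_i(\bar x)+\operatorname{co}\partial\Big(\sum_{i=l+1}^{l+q}\lambda_{iN}\varphi_i\Big)(\bar x); \tag{3.5}$$
- *the approximate maximum condition* (1.1) *at all but at most $K$ points of $T_N$, and at all points of $T_N$ if $\{\bar u_N\}$ is weakly proper.*

*If $f$ is smooth in $x$, then $p_N$ can be chosen to solve* (1.2).

**Remark 3.2** (comparison with the previous AMP). Under the hypotheses of [9, Th. 3.1], case (b) applies. The calculus of Section 2 then turns (3.5) into condition (3.3) of [9], so that theorem is recovered. Here we read its tube and smoothness hypothesis as (H2) with $f$ smooth in $x$, and its conclusion along a subsequence with $\bar x_N(t_1)\to\bar x$. We also read its normalization as a sum over all multipliers, as in formulas (1.5) and (5.2) of [9]. Case (a) and nonsmooth dynamics are not covered in [6–9].

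To treat non-Lipschitzian objectives and geometric constraints, put $G:=(\varphi_{l+1},\dots,\varphi_{l+q})$ and consider

$$
(Q_N)\quad\begin{cases}
\text{minimize } \varphi_0(x_N(t_1))+g_N(G(x_N(t_1)))\\
\text{subject to the dynamics and control constraints of }(P_N)\text{ and}\\
\varphi_i(x_N(t_1))\le\gamma_{iN},\quad i=1,\dots,l.
\end{cases}
$$

Here $g_N\colon\mathbb R^q\to\mathbb R\cup\{\infty\}$ are arbitrary lower semicontinuous functions, $\gamma_{iN}$ are arbitrary real numbers, and $q=0$ is allowed.

Call $u,v\in U(\tau)$ *linked at $\tau$* if, for every $\eta>0$ and all $t\in T$ close enough to $\tau$, some connected component of $U(t)$ meets the $\eta$-balls around both $u$ and $v$. When all the sets $U(t)$ are connected, every pair is linked by (H1). Part of the next theorem uses a further assumption.

**(H4)** $U(t)\equiv U$ lies in a Euclidean space, and any two of its points are joined by a $C^1$ curve in $U$. For $(x,t)\in\mathcal T$ and $u$ in a neighborhood of $U$, the mapping $f$ has derivatives $\nabla_xf$ and $\nabla_uf$ that are continuous in $(x,u,t)$.

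**Theorem 3.3** (AMP for lower semicontinuous objectives and closed targets). *Let $(\bar x_N,\bar u_N)$ be optimal for $(Q_N)$ with finite cost, let* (H1)–(H3) *hold, and put $\bar z_N:=G(\bar x_N(t_1))$.*

(i) *For every $\varepsilon>0$ there is $K$ such that, for each large $N$, at least one of the following assertions holds.*

**(A)** *There are a unit vector $(\lambda,\mu)\in\mathbb R_+^{l+1}\times\mathbb R^q$, a $Kh_N$-adjoint arc $p_N$, and points*

$$
y\in\mathbb B(\bar x_N(t_1),Kh_N),\qquad(z,\alpha)\in\operatorname{epi}g_N\cap\mathbb B\big((\bar z_N,g_N(\bar z_N)),Kh_N\big)
$$

*such that*

$$
\begin{gathered}
\lambda_i=0\ \text{ if }\ \varphi_i(\bar x_N(t_1))<\gamma_{iN}-Kh_N\quad(i=1,\dots,l),\\
(\mu,-\lambda_0)\in\mathcal N((z,\alpha);\operatorname{epi}g_N),\qquad
-p_N(t_1)\in\partial\Big(\sum_{i=0}^l\lambda_i\varphi_i+\langle\mu,G\rangle\Big)(y).
\end{gathered}\tag{3.6}
$$

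*Moreover,* (1.1) *holds at all but at most $K$ points of $T_N$, and at all points if $\{\bar u_N\}$ is weakly proper.*

**(B)** *There are a unit vector $\mu\in\mathbb R^q$ and a $Kh_N$-adjoint arc $p_N$ with $-p_N(t_1)\in D_{Kh_N}\langle\mu,G\rangle(\bar x_N(t_1))$ such that*

$$
|\langle p_N(t+h_N),f(\bar x_N(t),v,t)-f(\bar x_N(t),u,t)\rangle|\le\varepsilon \tag{3.7}
$$

*whenever $t\in T_N$ and $u,v$ are linked at $t$.*

(ii) *If* (H4) *also holds, then for every $\varepsilon>0$ there is $K$ such that* (A) *holds for all large $N$.*

*In both parts, $p_N$ can be chosen to solve* (1.2) *if $f$ is smooth in $x$.*

**Remark 3.4** (the degenerate alternative). Assertion (B) says that motion within the components of the control sets does not control $G$ to first order. For equality constraints and connected control sets, (B) is itself an abnormal AMP, since the multipliers of equalities are unrestricted.

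For a general closed target this is not so, because $\mu$ need not be normal to the target. Fixed point arguments alone are known not to yield transversality in terms of limiting normals; see Sussmann [12]. Part (ii) therefore needs an additional argument. When $G$ is the identity and $g_N$ is the indicator function of an arbitrary closed set $\Omega$, it gives $\mu\in\mathcal N(z;\Omega)$ for the unrelaxed constraint $x_N(t_1)\in\Omega$, with no controllability assumption. We do not know whether (H4) can be weakened to connectedness in part (ii).

## 4. Proofs of the theorems

Write $h=h_N$, and let $M$ bound $\|f\|$ on the compact set in (H2). A control is *admissible* if it takes values in $U(t)$, regardless of endpoint constraints.

Adjoint arcs with bounded final values are uniformly bounded and equi-Lipschitz. Changing their final values and their matrices $A(t)$ by $o(1)$ changes the arcs, and hence $H$, by $o(1)$ uniformly. If $f$ is smooth in $x$ and $r\to0$, the matrices in (3.1) differ uniformly by $o(1)$ from those in (1.2). So the last assertion of each theorem follows from the preceding ones, applied with $\varepsilon/2$.

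We first deduce Theorem 3.1 from Theorem 3.3(i), again applied with $\varepsilon/2$.

In case (a), let $g_N$ be the indicator function of $\prod_i[-\delta_{iN},\delta_{iN}]$. Take the multiplier vector $(\lambda,\mu)$ if (A) holds, and $(0,\mu)$ if (B) holds. In the latter case all pairs are linked, so (3.7) gives the maximum condition at every mesh point.

In case (b), treat $\pm\varphi_i\le\delta_{iN}$ for $i>l$ as additional inequalities, and apply Theorem 3.3 with $q=0$ and $g_N=0$. Then (B) is impossible. Since $\delta_{iN}>Kh$ for large $N$, at most one of the two corresponding multipliers $\lambda_i^\pm$ is nonzero. Thus setting $\lambda_i:=\lambda_i^+-\lambda_i^-$ preserves the normalization.

In both cases, by Section 2 and the first line of (3.6), every cluster point of the bounded sequence $(\lambda_N,p_N(t_1))$ satisfies (3.3)–(3.5). Hence these pairs can be changed by $o(1)$ so as to satisfy (3.3)–(3.5) exactly. Solving (3.1) with the new final value and the same matrices proves Theorem 3.1.

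*It remains to prove Theorem 3.3.* We argue by contradiction. Lemmas 4.1–4.6 are proved under the following hypothesis, which will be arranged separately for parts (i) and (ii).

**(F)** There are $\varepsilon>0$, numbers $K_N\to\infty$ with $K_Nh\to0$, and a mapping $\widetilde G\colon\mathbb R^n\to\mathbb R^{\tilde q}$, Lipschitz around $\bar x$, with the following property. Along a subsequence and with $K=K_N$, assertion (A) fails, and so does assertion (B) written for $\widetilde G$ in place of $G$.

We pass to subsequences without relabeling. By the Arzelà–Ascoli theorem we may assume that $\bar x_N\to x_*$ uniformly. Put $\Phi:=(\varphi_0,\dots,\varphi_l,G)$ and $\kappa:=\varepsilon/4$. Let $L_1$ be a common Lipschitz constant of $\Phi$ and $\widetilde G$ near $\bar x$.

Let $\mathcal A_N$ be the set of arcs that meet all requirements of (A) with $K=K_N$, except possibly (1.1). Define $\mathcal B_N$ in the same way from (B) for $\widetilde G$, omitting (3.7). For large $N$, all these arcs satisfy $\|p(t_1)\|\le L_1$.

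The first lemma shows that finitely many variations detect both failures.

**Lemma 4.1** (finite families of variations). *There are disjoint finite index sets $I,J$ and triples $(\tau_j,u_j,v_j)$ with $u_j,v_j\in U(\tau_j)$ for which the following holds along a subsequence. Put*

$$
a_j:=f(x_*(\tau_j),v_j,\tau_j)-f(x_*(\tau_j),u_j,\tau_j).
$$

(a) *For $j\in I$, the number of points $(t,\bar u_N(t))$, $t\in T_N$, in any fixed neighborhood of $(\tau_j,u_j)$ tends to infinity. For $j\in J$, the points $u_j,v_j$ are linked at $\tau_j$.*

(b) *Every $p\in\mathcal A_N$ satisfies $\langle p(\tau_j),a_j\rangle\ge2\kappa$ for some $j\in I$.*

(c) *Every $p\in\mathcal B_N$ satisfies $|\langle p(\tau_j),a_j\rangle|\ge2\kappa$ for some $j\in J$.*

*Proof.* By (H1), the graph of $U$ is compact. For a subset $O$ of it, let $n_N(O)$ count the $t\in T_N$ with $(t,\bar u_N(t))\in O$. By diagonalization, assume that $n_N(O)$ has a limit in $[0,\infty]$ for each member of a countable open base. Let $Z$ be the complement of the union of the members with finite limit. Then $n_N(O)\to\infty$ for every neighborhood $O$ of a point of $Z$.

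Let $O\supset Z$ be open. Its compact complement $O^c$ is covered by finitely many base sets with finite limit, so $n_N(O^c)$ is bounded. If the controls are weakly proper, then $n_N(O^c)=0$ for large $N$. Otherwise some points $(t,\bar u_N(t))$ would accumulate at a point of $O^c$, and by (3.2) no base set containing that point could have a finite limit.

In either case, the failure of (A) implies that for large $N$ each $p\in\mathcal A_N$ violates (1.1) at some $t$ with $(t,\bar u_N(t))\in O$.

On the compact set $W:=\{(t,u,v)\mid u,v\in U(t)\}$ consider the functions

$$
\Delta_p(t,u,v):=\langle p(t),f(x_*(t),v,t)-f(x_*(t),u,t)\rangle,\qquad p\in\textstyle\bigcup_N(\mathcal A_N\cup\mathcal B_N).
$$

They are uniformly equicontinuous. At mesh points they differ from the scalar product in (3.7) by $o(1)$, uniformly over $p\in\mathcal A_N\cup\mathcal B_N$. Choose $\eta>0$ such that each of them varies by at most $\kappa$ between triples at distance at most $2\eta$.

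Let $I$ index a finite $\eta$-net in $W_1:=\{(t,u,v)\in W\mid(t,u)\in Z\}$. Let $J$ index a finite $\eta$-net in the set of linked triples. Then (a) holds.

By (H1), we can choose $O$ so that each triple of $W$ with $(t,u)\in O$ lies within $\eta$ of $W_1$. A violation of (1.1) there gives $\Delta_p\ge3\kappa-o(1)$ at a point of the first net, which proves (b). A violation of (3.7) gives (c) in the same way. □

Any finite set of linked triples may be added to $J$ without affecting the lemma. Put $m:=|I|+|J|$.

Fix natural numbers $R$ and $\beta$, independent of $N$. Set $R_j:=R$ for $j\in I$ and $R_j:=2\beta$ for $j\in J$. By Lemma 4.1(a), for large $N$ there are disjoint *blocks* $E_j\subset T_N$ of $R_j$ points each, and values $u(t),v(t)\in U(t)$, such that:

- $(t,u(t),v(t))\to(\tau_j,u_j,v_j)$ uniformly over $t\in E_j$ as $N\to\infty$;
- $u(t)=\bar u_N(t)$ on $E_j$ for $j\in I$;
- $u(t)$ and $v(t)$ lie in one component of $U(t)$ on $E_j$ for $j\in J$.

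Off the blocks put $u(t)=v(t)=\bar u_N(t)$. The blocks indexed by $I$ will lower the cost. Those indexed by $J$ will restore the exact constraints.

For $\theta\colon T_N\to[0,1]$ let $S_j(\theta):=\sum_{t\in E_j}\theta(t)$, and let $x^\theta$ solve

$$
x(t+h)=x(t)+h\big[(1-\theta(t))f(x(t),u(t),t)+\theta(t)f(x(t),v(t),t)\big],\quad x(t_0)=x_0. \tag{4.1}
$$

Let $\hat f$ be the mollification of $f$ in $x$ with radius $h^2$, and let $\hat x^\theta$ solve (4.1) with $\hat f$ in place of $f$. For $s\in\Pi:=\prod_j[0,R_j]$ put $\theta_s:=s_j/R_j$ on $E_j$ and $\theta_s:=0$ elsewhere, and define

$$
X(s):=\hat x^{\theta_s}(t_1).
$$

Apart from mollification, each system used below differs from the optimal one at boundedly many steps. By induction and Gronwall's inequality, its trajectory stays within $O(h)$ of $\bar x_N$, and thus well inside the balls of (H2). In particular, $X$ is $C^\infty$ near $\Pi$. We denote its partial derivatives by $\nabla_jX$.

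The essential point of the next lemma is that its constant does not depend on the block sizes.

**Lemma 4.2** (rounding estimates). *There is $C\ge2Mm\Lambda$, independent of $R$ and $\beta$, such that for all $N\ge N(R,\beta)$, all $\theta,\theta'$ and all $s,s'\in\Pi$:*

(a) $\max_t\|x^\theta(t)-\hat x^\theta(t)\|\le Ch^2$;

(b) $\max_t\|\hat x^\theta(t)-\bar x_N(t)\|\le Ch\big(\beta+\sum_{j\in I}S_j(\theta)\big)$;

(c) $\|X(s)-X(s')\|\le Ch\|s-s'\|$;

(d) $\|x^\theta(t_1)-\hat x^{\theta'}(t_1)\|\le Ch$, *provided that $|S_j(\theta)-S_j(\theta')|\le1$ for all $j$.*

*Proof.* All right-hand sides involved are $L$-Lipschitz in $x$ and bounded by $M$, and $\|\hat f-f\|\le Lh^2$. Gronwall's inequality gives (a), as well as

$$
\|x^\theta(t)-\bar x_N(t)\|\le2M\Lambda h\Big(2\beta m+\sum_{j\in I}S_j(\theta)\Big),\qquad
\|X(s)-X(s')\|\le2M\Lambda h\sum_j|s_j-s_j'|.
$$

These estimates imply (b) and (c).

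For (d), put $e(t):=\|x^\theta(t)-x^{\theta'}(t)\|$. Then $e(t)\le h\|b(t)\|+Lh\sum_{t'<t}e(t')$, where

$$
b(t):=\sum_{t'<t}(\theta-\theta')(t')\big[f(x^{\theta'}(t'),v(t'),t')-f(x^{\theta'}(t'),u(t'),t')\big].
$$

The bracket vanishes off the blocks and equals $a_j+o(1)$ on $E_j$, uniformly in $\theta'$. Say that $t$ *splits* $E_j$ if $\min E_j<t\le\max E_j$.

If $t$ splits no block, as is the case for $t=t_1$, then $\|b(t)\|\le2Mm+o(1)$. Since each block shrinks to a point, only $o(1/h)$ mesh points split a block. At those points $\|b(t)\|\le2M\sum_jR_j$. Hence (2.3) yields

$$
e(t_1)\le2Mm\big(1+L\Lambda(t_1-t_0)\big)h+o(h).
$$

Together with (a), this proves (d). □

**Lemma 4.3** (adjoint representation). *Fix $R$ and $\beta$. For large $N$, every $s\in\Pi$ and every $\xi\in\mathbb B(0,L_1)$, there is a $K_Nh$-adjoint arc $p$ with $p(t_1)=-\xi$ and*

$$
h^{-1}\langle\xi,\nabla_jX(s)\rangle=-\langle p(\tau_j),a_j\rangle+o(1),\qquad j\in I\cup J,
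$$

*where $o(1)$ is uniform in $s$ and $\xi$.*

*Proof.* Write $\hat x=\hat x^{\theta_s}$, and generate $p$ from $p(t_1)=-\xi$ by the matrices $A(t):=\nabla_x\hat f(\hat x(t),\bar u_N(t),t)$. By (2.2), Lemma 4.2(b) and $K_N\to\infty$, this is a $K_Nh$-adjoint arc.

Let $\tilde p$ have the same final value and be generated by the Jacobians of the mollified bracket in (4.1) along $\hat x$. These Jacobians differ from $A(t)$ only on the blocks, and by at most $2L$. Thus $\tilde p-p=O(h)$. The chain rule gives

$$
-\langle\xi,\nabla_jX(s)\rangle=\frac h{R_j}\sum_{t\in E_j}\big\langle\tilde p(t+h),\hat f(\hat x(t),v(t),t)-\hat f(\hat x(t),u(t),t)\big\rangle,
$$

and every summand equals $\langle p(\tau_j),a_j\rangle+o(1)$. □

Let $\omega_N$ be the optimal value of $(Q_N)$. For $c>0$ define the closed set

$$
\Sigma_N(c):=\{(b_0,\dots,b_l,z)\mid b_0+g_N(z)\le\omega_N-ch,\ \ b_i\le\gamma_{iN}-ch\ \ (1\le i\le l)\}.
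$$

It contains $\Phi(\bar x_N(t_1))-ch(1,\dots,1,0)$, and therefore

$$
\operatorname{dist}\big(\Phi(\bar x_N(t_1)),\Sigma_N(c)\big)\le ch\sqrt{l+1}. \tag{4.2}
$$

Optimality implies that

$$
\Phi(Y)\notin\Sigma_N(1)\quad\text{for the endpoint }Y\text{ of every admissible control}. \tag{4.3}
$$

**Lemma 4.4** (multipliers from nearest points). *Fix $c>0$. Let $y=\bar x_N(t_1)+O(h)$ satisfy $\Phi(y)\notin\Sigma_N(c)$, and let $b$ be a nearest point to $\Phi(y)$ in $\Sigma_N(c)$. Then, for large $N$, every $K_Nh$-adjoint arc with $-p(t_1)\in\partial\|\Phi(\cdot)-b\|(y)$ belongs to $\mathcal A_N$.*

*Proof.* Write $b=(b_0,\dots,b_l,z)$, and put

$$
(\lambda,\mu):=\frac{\Phi(y)-b}{\|\Phi(y)-b\|},\qquad\alpha:=\omega_N-ch-b_0.
$$

By (4.2), $b=\Phi(\bar x_N(t_1))+O(h)$. Hence $(z,\alpha)=(\bar z_N,g_N(\bar z_N))+O(h)$.

The set $\Sigma_N(c)$ is stable under decreasing $b_0,\dots,b_l$, so $\lambda\ge0$. If $\lambda_i>0$ with $i\ge1$, then $b_i=\gamma_{iN}-ch$, and thus $\varphi_i(\bar x_N(t_1))=\gamma_{iN}+O(h)$.

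Further, $(z,\alpha)$ is a nearest point in $\operatorname{epi}g_N$ to $(G(y),\omega_N-ch-\varphi_0(y))$. This gives the normal cone inclusion in (3.6). The last inclusion there follows from (2.1). Finally, all the $O(h)$ terms are eventually smaller than $K_Nh$. □

We can now improve the optimal process by any multiple of $h$, as long as convex combinations of velocities are allowed. Put $\Pi_0:=\{s\in\Pi\mid s_j=\beta\text{ for }j\in J\}$.

**Lemma 4.5** (convexified improvement). *For every $\beta$ and $c>0$ there is $R$ such that, for large $N$, some $s^*\in\Pi_0$ satisfies $\Phi(X(s^*))\in\Sigma_N(c)$.*

*Proof.* Choose $R>(L_1C\beta+c\sqrt{l+1})/\kappa$, and let $s^*$ minimize

$$
\operatorname{dist}\big(\Phi(X(s)),\Sigma_N(c)\big)+\kappa h\sum_{j\in I}s_j
$$

over $\Pi_0$. By (4.2) and Lemma 4.2(b), the value at the point with $s_j=0$ for all $j\in I$ is less than $\kappa hR$. Hence $s_j^*<R$ for $j\in I$.

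Put $y:=X(s^*)$, and suppose that $\Phi(y)\notin\Sigma_N(c)$ for infinitely many $N$. Let $b$ be a nearest point. Then $s^*$ also minimizes $\|\Phi(X(s))-b\|+\kappa h\sum_{j\in I}s_j$ over $\Pi_0$. The upper bounds $s_j\le R$ are inactive, so the calculus of Section 2 gives $\xi\in\partial\|\Phi(\cdot)-b\|(y)$ with

$$
\langle\xi,\nabla_jX(s^*)\rangle\ge-\kappa h,\qquad j\in I.
$$

The arc given by Lemma 4.3 belongs to $\mathcal A_N$ by Lemma 4.4. It satisfies $\langle p(\tau_j),a_j\rangle\le\kappa+o(1)$ for all $j\in I$, contrary to Lemma 4.1(b). □

The next lemma is the step that uses connectedness. It returns to admissible controls without changing the value of $\widetilde G$.

**Lemma 4.6** (exact realization). *Put $C_1:=L_1(2C+2)$, and fix $\beta>C_1/\kappa$ and any $R$. For large $N$ and every $s^*\in\Pi_0$ there is an admissible control whose endpoint $Y$ satisfies*

$$
\widetilde G(Y)=\widetilde G(X(s^*)),\qquad\|Y-X(s^*)\|\le(2+\beta)Ch. \tag{4.4}
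$$

*This control equals $u(t)$ wherever $u(t)=v(t)$. In particular, it equals $\bar u_N$ off the blocks.*

*Proof.* We regard $\zeta\in\mathbb R^J$ as a vector with zero $I$-coordinates. Then $s^*+\zeta\in\Pi$ whenever $\|\zeta\|\le\beta$.

*Step 1: a continuous right inverse.* Suppose that $\tilde q\ge1$. Let $\hat G$ be the mollification of $\widetilde G$ with radius $h^2$, and put

$$
\Gamma(\zeta):=h^{-1}\hat G(X(s^*+\zeta)).
$$

For a unit vector $\mu$, apply Lemma 4.3 with $\xi=\nabla\hat G(X(s^*+\zeta))^*\mu$. By (2.2) and Lemma 4.2(b), the resulting arc lies in $\mathcal B_N$. Lemma 4.1(c) then gives $\|\nabla\Gamma(\zeta)^*\mu\|\ge\kappa$ for large $N$, uniformly in $\mu$ and $\zeta$.

Consequently $\Gamma^+:=\nabla\Gamma^*(\nabla\Gamma\nabla\Gamma^*)^{-1}$ is smooth and has norm at most $1/\kappa$. For $\|w\|\le C_1$, the solution of $\dot\zeta=\Gamma^+(\zeta)w$ starting at zero exists up to time one and stays in $\mathbb B(0,C_1/\kappa)$. Its value $\zeta_w$ at time one is continuous in $w$ and satisfies

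$$
\Gamma(\zeta_w)=\Gamma(0)+w. \tag{4.5}
$$

*Step 2: switching one mesh point at a time.* Put $\tilde s_j:=\lfloor s_j^*\rfloor$ for $j\in I$ and $\tilde s_j:=\beta+\zeta_j$ for $j\in J$. At the $i$-th point of $E_j$ define

$$
\vartheta_\zeta:=\min\{1,\max\{0,\tilde s_j-i+1\}\},
$$

and put $\vartheta_\zeta:=0$ off the blocks. These weights are continuous in $\zeta$, and $S_j(\vartheta_\zeta)=\tilde s_j$. They belong to $\{0,1\}$, except at no more than one point of each block with $j\in J$. By Lemma 4.2(d),

$$
\|x^{\vartheta_\zeta}(t_1)-X(s^*+\zeta)\|\le Ch. \tag{4.6}
$$

If $\tilde q=0$, take $\zeta=0$. All weights are then $0$ or $1$, and the lemma is proved.

*Step 3: moving along chains.* Fix $N$ and $\eta>0$. For each $t\in E_j$ with $j\in J$, choose an $\eta$-chain $u(t)=c_0,c_1,\dots,c_k=v(t)$ in $U(t)$, with $k\ge1$. Take it constant if $u(t)=v(t)$.

At these mesh points replace the bracket in (4.1) by the piecewise affine function of $\theta(t)$ that takes the value $f(x(t),c_i,t)$ at $\theta(t)=i/k$. Let $Y_\eta(\zeta)$ be the endpoint of the new system with weights $\vartheta_\zeta$. It is continuous in $\zeta$.

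The new system differs from (4.1) only at the points with fractional weight, of which there are at most $m$. So $\|Y_\eta(\zeta)-x^{\vartheta_\zeta}(t_1)\|\le2Mm\Lambda h\le Ch$, and (4.6) gives

$$
\|Y_\eta(\zeta)-X(s^*+\zeta)\|\le2Ch. \tag{4.7}
$$

Consider the continuous mapping

$$
F(w):=w-h^{-1}\big[\widetilde G(Y_\eta(\zeta_w))-\widetilde G(X(s^*))\big],\qquad\|w\|\le C_1.
$$

By (4.5), (4.7) and (2.2), we have $\|F(w)\|\le2L_1C+2L_1h\le C_1$. Brouwer's theorem provides a fixed point $w$. By (4.7) and Lemma 4.2(c), the point $Y_\eta(\zeta_w)$ satisfies both relations in (4.4).

*Step 4: refining the chains.* The process just found uses convex combinations only of two fields whose controls are $\eta$-close. Replace each combination by one of its two fields. This gives an admissible control whose endpoint differs from $Y_\eta(\zeta_w)$ by a quantity tending to zero with $\eta$, by uniform continuity of $f$.

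For fixed $N$, the admissible controls equal to $u(t)$ wherever $u(t)=v(t)$ form a compact set, on which the endpoint is continuous. Any cluster point as $\eta\downarrow0$ is the required control. □

**Completing the proof of Theorem 3.3(i).** Suppose that the assertion fails for some $\varepsilon$. Then for every natural $k$ there are arbitrarily large $N\ge k^2$ for which both (A) and (B) fail with $K=k$. This gives (F) with $\widetilde G=G$.

Choose, in this order, an integer $\beta>C_1/\kappa$, the number $c:=L_1(2+\beta)C+1$, and $R$ from Lemma 4.5. Lemmas 4.5 and 4.6 provide $y=X(s^*)$ and an admissible endpoint $Y$ such that

$$
\Phi(y)\in\Sigma_N(c),\qquad G(Y)=G(y),\qquad\varphi_i(Y)\le\varphi_i(y)+(c-1)h\quad(0\le i\le l).
$$

Hence $\Phi(Y)\in\Sigma_N(1)$, which contradicts (4.3). □

**Completing the proof of Theorem 3.3(ii).** Suppose that the assertion is false. As above, (A) fails along a subsequence for some $\varepsilon>0$ and some $K_N\to\infty$ with $K_Nh\to0$.

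*Step 1: the controllable subspace.* Define the transition matrices

$$
\Psi_N(t_1):=\mathrm{Id},\qquad\Psi_N(t):=\Psi_N(t+h)\big(\mathrm{Id}+h\nabla_xf(\bar x_N(t),\bar u_N(t),t)\big).
$$

Their interpolants are equi-Lipschitz, so we may assume that $\Psi_N\to\Psi$ and $\bar x_N\to x_*$ uniformly. Put

$$
V:=\operatorname{span}\big\{\Psi(t)[f(x_*(t),v,t)-f(x_*(t),u,t)]\ \big|\ t\in T,\ u,v\in U\big\},
$$

and let $\widetilde G$ be the orthogonal projection onto $V$, viewed as a mapping into $V$.

If $V\ne\{0\}$, compactness of its unit sphere gives

$$
\min_{\mu\in V,\ \|\mu\|=1}\ \max_{t,u,v}\big|\langle\Psi(t)^*\mu,f(x_*(t),v,t)-f(x_*(t),u,t)\rangle\big|>0.
$$

Every $K_Nh$-adjoint arc with final value $-\mu$ equals $-\Psi^*\mu+o(1)$ uniformly, and all pairs of controls are linked. So (B) fails for $\widetilde G$ and large $N$ once $\varepsilon$ is small enough. If $V=\{0\}$, it fails trivially. Decreasing $\varepsilon$ preserves the failure of (A), and thus (F) holds.

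*Step 2: reserving smooth variations.* Consider all vectors

$$
\Psi(\sigma)\nabla_uf(x_*(\sigma),\chi(0),\sigma)\dot\chi(0),
$$

where $\sigma\in T$ and $\chi\colon[-1,1]\to U$ is a $C^1$ curve. Integration along the curves in (H4) shows that their span contains $V$. Choose a basis $e_1,\dots,e_k$ of this span from among these vectors, with corresponding data $(\sigma_i,\chi_i)$.

Add the triples $(\sigma_i,\chi_i(0),\chi_i(0))$ to the family $J$ of Lemma 4.1, and take $u(t)=v(t)=\chi_i(0)$ on their blocks. With the constants of the enlarged family, fix $\beta>C_1/\kappa$. Apply Lemma 4.5 with $c=1$, and then Lemma 4.6.

We obtain $y=X(s^*)$ with $\Phi(y)\in\Sigma_N(1)$, and an admissible control $\tilde u_N$ whose endpoint $Y$ has the same projection onto $V$ as $y$. Moreover, $\tilde u_N(\sigma_{iN})=\chi_i(0)$ at some distinct mesh points $\sigma_{iN}\to\sigma_i$.

*Step 3: the remaining error is $o(h)$.* Suppose that the optimal field is replaced, at boundedly many mesh points $t$, by convex combinations $F_t$ of the fields $f(\cdot,u,t)$ with $u\in U$. The trajectory then changes by $O(h)$. By uniform continuity of $\nabla_xf$, the endpoint changes by

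$$
h\sum_t\Psi_N(t+h)\big[F_t(\bar x_N(t))-f(\bar x_N(t),\bar u_N(t),t)\big]+o(h),
$$

and this vector lies within $o(h)$ of $V$.

This applies to $Y-\bar x_N(t_1)$ and, by Lemma 4.2(a), to $y-\bar x_N(t_1)$. Since $Y-y\perp V$, we get $Y-y=o(h)$. Choose positive numbers $\eta_N\to0$ such that

$$
\operatorname{dist}(\Phi(Y),\Sigma_N(1))\le\eta_N^2h.
$$

*Step 4: a multiplier almost orthogonal to $V$.* For $\zeta$ in the unit ball of $\mathbb R^k$, change $\tilde u_N(\sigma_{iN})$ to $\chi_i(\zeta_i)$ for each $i$. The resulting endpoint $Y(\zeta)$ is $C^1$ in $\zeta$ and equals $\bar x_N(t_1)+O(h)$. If $k=0$, the variable $\zeta$ is simply absent. Let $\zeta_N$ minimize

$$
\operatorname{dist}\big(\Phi(Y(\zeta)),\Sigma_N(1)\big)+\eta_Nh\|\zeta\|
$$

over this ball. Comparison with $\zeta=0$ gives $\|\zeta_N\|\le\eta_N$. The chain rule therefore yields $\nabla_iY(\zeta_N)=h(e_i+o(1))$.

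By (4.3), $\Phi(Y(\zeta_N))\notin\Sigma_N(1)$. Let $b$ be a nearest point. Then $\zeta_N$ is an interior minimizer of $\|\Phi(Y(\zeta))-b\|+\eta_Nh\|\zeta\|$. Hence there is

$$
\xi_N\in\partial\|\Phi(\cdot)-b\|(Y(\zeta_N))\quad\text{with}\quad\|\nabla Y(\zeta_N)^*\xi_N\|\le\eta_Nh.
$$

It follows that $\langle\xi_N,e_i\rangle\to0$ for all $i$, so the projection of $\xi_N$ onto $V$ tends to zero.

The arc $p_N(t):=-\Psi_N(t)^*\xi_N$ solves (1.2) and belongs to $\mathcal A_N$ by Lemma 4.4. By the definition of $V$, the oscillation of $H(\bar x_N(t),p_N(t+h),\cdot,t)$ on $U$ tends to zero uniformly in $t$. Thus $p_N$ satisfies (1.1) at every mesh point for large $N$. This contradicts the failure of (A). □

## 5. Disconnected control sets and other obstructions

Throughout this section $T=[0,1]$, $x_0=0$ and $h=1/N$. The first example extends the negative result of [9, Ex. 5.1] to every disconnected control set and every inconsistent tolerance sequence.

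**Example 5.1** (failure of the AMP without connectedness and consistency). Let $U(t)\equiv U$ be compact and disconnected, and let $\delta_N\ge0$ satisfy $\liminf\delta_N/h_N<\infty$. Choose a continuous surjection $\sigma\colon U\to\{-1,1\}$. Choose also $a\ge1$ and $\iota\in\{0,1\}$ such that $\delta_N\le ah/16$ for infinitely many $N\equiv\iota\pmod2$. We consider only these $N$.

With $\psi(u,t):=\max\{0,(1-2t)\sigma(u)\}$, take $l=0$, $q=1$ and

$$
\dot x_1=\sigma(u)+\iota(1-2t),\qquad\dot x_2=\psi(u,t),\qquad\dot x_3=x_2+t\psi(u,t),
$$

$$
\varphi_0(x)=-x_2,\qquad\varphi_1(x)=a(x_1+x_2-x_3).
$$

For the Euler scheme, induction gives $x_3(t)=(t-h)x_2(t)$. Since $\sum_{t\in T_N}(1-2t)=1$, we have $x_1(1)=2kh$ for an integer $k$. Consequently

$$
\varphi_1(x(1))=ah\,(2k+x_2(1)),\qquad0\le x_2(1)\le1.
$$

Feasibility therefore forces $k=0$ and $x_2(1)\le1/16$.

Put $\bar\sigma(t):=-1$ for $t<1/2$ and $\bar\sigma(t):=1$ otherwise. A control with $\sigma(u(t))=\bar\sigma(t)$ gives $k=0$ and $x_2(1)=0$. So $(P_N)$ is feasible, and it has an optimal control $\bar u_N$ by compactness.

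Let $(\lambda_0,\lambda_1)$ satisfy (3.3), and put $\nu:=a\lambda_1$. The system is affine in $x$, so the only adjoint arc satisfying (3.5) is $p(t)=(-\nu,\lambda_0-\nu t,\nu)$. The part of $H(x,p(t+h),u,t)$ that depends on $u$ is

$$
-\nu\sigma(u)+(\lambda_0-\nu h)\psi(u,t).
$$

At a point where $\sigma(\bar u_N(t))=\bar\sigma(t)$, reversing the sign of $\sigma$ increases $H$ by

$$
2\nu\bar\sigma(t)+(\lambda_0-\nu h)|1-2t|.
$$

Consider the interval $[3/4,1]$ if $\nu\ge0$, and $[0,1/4]$ if $\nu<0$. On it this gain is at least $|\nu|+\lambda_0/2\ge1/2$.

The interval contains at least $N/4-1$ points of $T_N$. Each of them with $\sigma(\bar u_N(t))\ne\bar\sigma(t)$ contributes at least $h/2$ to $x_2(1)$, so there are at most $N/8$ such points. Hence, for every $\varepsilon<1/2$ and every choice of multipliers, (1.1) fails at no fewer than $N/8-1$ mesh points.

Combining this example with Theorem 3.1 gives a complete criterion.

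**Corollary 5.2** (characterization of validity of the AMP). *Fix a nonempty compact metric space $U$ and tolerances $\delta_N\ge0$. Consider all problems $(P_N)$ with $U(t)\equiv U$ and one equality constraint of tolerance $\delta_N$. The conclusion of Theorem 3.1 holds for all such problems and all sequences of their optimal pairs satisfying* (H2) *and* (H3) *if and only if $U$ is connected or $\delta_N/h_N\to\infty$.*

The last two examples explain the exceptional mesh points and the enlarged Jacobians in our theorems.

**Example 5.3** (an exceptional point for a connected control set). Let $U=[-1,1]$, $\dot x_1=u$ and $\dot x_2=1-u^2$. Minimize $x_2(1)$ subject to $x_1(1)=0$, with $N$ odd.

Optimal controls maximize the strictly convex function $\sum u(t)^2$ over the polytope $\{u\in[-1,1]^N\mid\sum u(t)=0\}$, so they are vertices. A vertex has at least $N-1$ coordinates equal to $\pm1$, and by parity the remaining coordinate is zero. Since $H=-\lambda_1u-\lambda_0(1-u^2)$, the gap in the maximum condition at that point is $|\lambda_1|+\lambda_0\ge1$. Thus, without weak properness, exceptional points can occur even under (H4).

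**Example 5.4** (necessity of enlarging the Jacobians). Let $U=\{-1,0,1\}$, $\dot x_1=u$ and $\dot x_2=|x_1-r|$, where $r\in(0,1/2)$ is irrational. Minimize $x_2(1)$ with a free endpoint. This is a running-cost version of the example with cost $|x-r|$ in [8].

It is optimal to move at unit speed to the point of $h\mathbb Z$ nearest to $r$ and to stay there. These controls are weakly proper, and $f$ is smooth near each mesh point of the trajectory. The solution of (1.2) with $p(1)=(0,-1)$ satisfies $|p_1(t+h)|=1-t-h$ for $t\in T_N\cap[1/2,1]$ and large $N$.

Since $\bar u_N(t)=0$ there, (1.1) with $\varepsilon<1/5$ fails throughout $T_N\cap[1/2,3/4]$ for large $N$. Hence, for nonsmooth dynamics, the sets in (3.1) cannot be replaced by generalized Jacobians at the points $\bar x_N(t)$ themselves.
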